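# When Generative Paths Miss Their Target: A Load Criterion and Correction for Diffusion Steering

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion steering multiplies and divides noised experts, follows the normalized product, and stops just before the noise vanishes. Lee et al. (2026) gave a criterion for this path to exist when the data are compactly supported. We ask whether a path that exists also arrives at its target. It need not. For their fragment-linking composition there are standard schedules and smooth, compactly supported data for which every marginal exists, yet a set carrying 99% of the target loses all its probability as the noise vanishes. We call this *Terminal Collapse*. It is governed by the *load* $\Lambda$, the value of a linear program that assigns denominator experts to numerator experts. If the terminal load is below 1, the path converges for all smooth compactly supported data. If it exceeds 1, there are such data for which no continuous, endpoint-preserving exponent schedule restores convergence. The same threshold, together with an entropy inequality, decides path existence without compact support. Finally, we give a correction that changes neither the target nor the schedule of any numerator.

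## 1 Introduction

Classifier-free guidance, products of experts and Bayesian composition all prescribe a path $p_t^*\propto h_t=\prod_i(q_t^{(i)})^{\gamma_i}$ from noise at $t=0$ to a target at $t=1$. Feynman–Kac correctors follow this path with weighted particles (Skreta et al., 2025).

Lee et al. (2026) showed that mismatched noise schedules can make $h_t$ non-integrable. Suppose expert $i$ acts on the coordinates $I_i$ with noise level $\alpha_t^{(i)}$. Their *Path Existence Criterion* (PEC) tests the numbers

$$C_k(t)=\sum_{i:\,k\in I_i}\gamma_i/(\alpha_t^{(i)})^2 .$$

For compactly supported data, $h_t$ is integrable if every $C_k(t)$ is positive, and is not if one is negative. Their method, ACE, restores positivity by adding to the exponents a bump that vanishes at both ends.

**The endpoint gap.** A sampler stops at some $t_{\rm end}<1$, so even an exact sampler produces $p^*_{t_{\rm end}}$. This is useful only if $p_t^*\to p_1^*$. The PEC does not address that limit. Its proof compares tails far outside the support, and in units of the noise the support grows without bound as $t\to1$. Arrival is therefore tied to a second question: when does the path exist for *all* data?

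We answer both questions, apart from the critical value $\Lambda=1$.

**1. Diagnosis: the load.** The PEC pools the precision of all numerators. The load test is stricter. The denominators must be shared out so that each numerator covers its own share, both in exponent and in precision (Theorems 2.1 and 2.4).

**2. Correction: denominator matching.** Running each share of a denominator on the schedule of its numerator gives existence and convergence, with constants independent of the dimension (Theorem 2.5).

*Table 1: What guarantees a valid path.*

| Property | Holds if | Fails for some data if |
|---|---|---|
| Existence, compact support (Lee et al.) | all $C_k(t)>0$ | some $C_k(t)<0$ |
| Existence, all moments finite | $\Lambda(t)<1$ | $\Lambda(t)>1$ |
| Existence, arbitrary data | $\Lambda(t)<1$ and entropy condition | $\Lambda(t)>1$, or entropy condition fails |
| $p_t^*\to p_1^*$, smooth compact data | $\Lambda_{\rm end}<1$ | $\Lambda_{\rm end}>1$ |

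## 2 Method

**Step 1.** Check the entropy condition (E) below. For the Bayesian compositions of Section 2.5 it is an identity.

**Step 2.** Compute the load from the exponents and schedules.

**Step 3.** If the load is not below 1, match the denominators to their numerators.

### 2.1 Preliminaries: Experts of a Common Data Law

**Data and experts.** The *data* are a random pair $U=(Y,\mathcal L)$ with law $P$. Here $Y\in\mathbb R^d$, and $\mathcal L\subseteq[m]$ lists the conditions that the sample satisfies. We assume $P(\mathcal L=[m])>0$.

Expert $i\in[n]$ has a nonempty coordinate set $I_i\subseteq[d]$, a condition set $J_i\subseteq[m]$, and an exponent $\gamma_i\ne0$. Its schedules $\alpha_t^{(i)},\beta_t^{(i)}$ are positive on $(0,1)$ and tend to $0$ and $1$ respectively as $t\to1$. With $\phi_\alpha$ the density of $\mathcal N(0,\alpha^2I)$, set

$$q_t^{(i)}(x)=\mathbb E\Big[\mathbf 1\{J_i\subseteq\mathcal L\}\,\phi_{\alpha_t^{(i)}}\big(x_{I_i}-\beta_t^{(i)}Y_{I_i}\big)\Big].$$

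This is the noised conditional marginal, multiplied by the probability of its condition. That constant factor does not affect $p_t^*$. Put

$$h_t=\prod_i(q_t^{(i)})^{\gamma_i},\qquad Z_t=\int_{\mathbb R^d}h_t,\qquad p_t^*=h_t/Z_t .$$

Experts with $\gamma_i>0$ are *numerators* ($i\in\mathcal P$), and the others are *denominators*. Integrals against a single expert are taken over $\mathbb R^{I_i}$.

If $Y$ has a density, $q_1^{(i)}$ is the $L^1$ limit of $q_t^{(i)}$, and we set $h_1=0$ wherever some $q_1^{(i)}$ vanishes. Then $Z_1>0$, because $h_1(Y)>0$ almost surely on $\{\mathcal L=[m]\}$. The data are *smooth* if each measure $P(Y\in\cdot\,,\mathcal L=J)$ has a $C^\infty$ density.

**Two conditions on the exponents.** The composition is *balanced* if $\sum_{i:k\in I_i}\gamma_i=1$ for every $k$. It satisfies the *entropy condition* if

$$\sum_i\gamma_iH(W_{I_i})\ge H(W)\tag{E}$$

for every finitely valued random vector $W=(W_1,\dots,W_d)$, where $H$ is Shannon entropy.

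**The load.** Say that $j$ is *nested* in $i$ if $I_j\subseteq I_i$ and $J_j\subseteq J_i$. We use three choices of a relation $j\preceq i$ and of ratios $\rho_{ij}$.

| Load | $j\preceq i$ means | $\rho_{ij}$ |
|---|---|---|
| $\Lambda(t)$ | nested, and $\beta_t^{(j)}=\beta_t^{(i)}$ | $(\alpha_t^{(i)}/\alpha_t^{(j)})^2$ |
| $\Lambda_{\rm end}$ | nested, and $\rho_{ij}<\infty$ | $\lim_{t\to1}(\alpha_t^{(i)}/\alpha_t^{(j)})^2$ |
| $\Lambda_{\rm eq}$ | nested | $1$ |

**Definition.** A *plan* consists of numbers $T_{ij}\ge0$, indexed by numerators $i$ and denominators $j$, such that $T_{ij}=0$ unless $j\preceq i$, and $\sum_iT_{ij}=|\gamma_j|$. Its *load* is the least $\Lambda\ge0$ such that, for every $i\in\mathcal P$ and $k\in I_i$,

$$\sum_jT_{ij}\le\Lambda\gamma_i,\qquad\sum_{j:\,k\in I_j}T_{ij}\rho_{ij}\le\Lambda\gamma_i.\tag{1}$$

The load of the composition is the minimum over plans, or $\infty$ if there is no plan.

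Divide the second constraint by $(\alpha_t^{(i)})^2$ and sum over $i$. This shows that $\Lambda(t)<1$ implies $C_k(t)>0$ on every coordinate covered by a numerator. The converse fails.

### 2.2 Terminal Collapse

Let $p$ be a density on $\mathbb R^2$, and take $\beta_t=t$ for all experts. Let $q_{12},q_1,q_2$ be its joint and marginal paths with noise $\alpha_t=1-t$. Let $q_1',q_2'$ be the marginal paths with noise $1-t^2$. Consider

$$h_t=q_{12}\cdot\frac{q_1'}{q_1}\cdot\frac{q_2'}{q_2}.\tag{2}$$

Then $h_0$ is Gaussian, $h_1=p$, and $C_k(t)=(1-t^2)^{-2}>0$. For compactly supported $p$ the whole path exists. However, $\Lambda_{\rm end}=4/3$ (Section 2.5), so Theorem 2.4 gives a $p\in C_c^\infty$ for which $p_t^*$ does not converge to $p$, even weakly.

**The mechanism.** Put a light clump of mass $e^{-R^2}$ at a point $x$. For $k=1,2$, add a heavy clump whose $k$-th coordinate is $\sqrt2R\alpha_t$ away from $x_k$ and whose other coordinate is far away. To leading exponential order near $t=1$, we have $q_{12},q_1,q_2\approx e^{-R^2}$ and $q_1',q_2'\approx e^{-R^2/4}$ at $x$. Hence $h_t(x)\approx e^{R^2/2}$. The joint expert can offset either ratio, which is what the PEC checks, but it cannot offset both at once. Appendix C.3 repeats this pattern at every scale.

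### 2.3 The Load Criterion

**Theorem 2.1 (Path existence without compact support).** *Fix $t\in(0,1)$.*

*(a) If $\Lambda(t)<1$ and the numerators cover all coordinates, then $Z_t<\infty$ whenever $Y$ has finite moments of all orders.*

*(b) If $\Lambda(t)<1$ and (E) holds, then $Z_t\le K$ for all data, with $K$ independent of the data.*

*(c) If $\Lambda(t)>1$, then $Z_t=\infty$ for some smooth sub-Gaussian data.*

*(d) If (E) fails, then $Z_t=\infty$ for some smooth data.*

Parts (a) and (b) are proved in Appendix A, and parts (c) and (d) in Appendix B.

To discuss arrival we need a target that exists. Call $\gamma$ *admissible* if it is balanced, satisfies (E), and has $\Lambda_{\rm eq}\le1$.

**Proposition 2.2 (Valid endpoints).** *We have $Z_1<\infty$ for all data with a density if and only if $\gamma$ is admissible. In that case $Z_1\le1$.*

The next inequality says that an event which is rare for an expert receives little mass from the composition.

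**Proposition 2.3 (Signed Finner inequality).** *Fix $t\in(0,1)$, and let $\gamma$ be balanced and satisfy (E). Let $u_i\ge0$, with $u_i<\gamma_i$ for $i\in\mathcal P$. If the exponents $\gamma-u$ have load below 1 at time $t$, there is a constant $K$ such that*

$$\int h_t(x)\prod_if_i(x_{I_i})^{u_i}\,dx\le K\prod_i\Big(\int f_i\,q_t^{(i)}\Big)^{u_i}\tag{3}$$

*for all data and all bounded measurable $f_i\ge0$. If that load exceeds 1, there is no such $K$.*

Taking $u_i=\delta\gamma_i$ on numerators and $u_j=0$ on denominators gives load $\Lambda(t)/(1-\delta)$. Thus $1-\Lambda(t)$ is the critical value of $\delta$.

We now turn to the endpoint. Assume that, as $t\to1$,

$$\alpha_t^{(i)}\sim a_i(1-t)^{e_i},\qquad\beta_t^{(i)}=1+O(1-t),\qquad a_i>0,\quad 0<e_i\le1.\tag{4}$$

This covers the linear, cosine and $1-t^2$ schedules ($e_i=1$), and variance-preserving schedules with a positive terminal rate ($e_i=1/2$).

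**Theorem 2.4 (Terminal criterion).** *Let $\gamma$ be admissible and assume (4).*

*(a) Suppose $\Lambda_{\rm end}<1$. Then $h_t\to h_1$ in $L^1$, and so $p_t^*\to p_1^*$ in total variation, for all smooth compactly supported data. If the $e_i$ are all equal, this holds for all compactly supported data with a density. In that case, for $0<\delta<\min\{1,(1-\Lambda_{\rm end})\min_i|\gamma_i|\}$ and $t$ near 1,*

$$\|h_t-h_1\|_1\le K\max_i\|q_t^{(i)}-q_1^{(i)}\|_1^{\delta},$$

*where $K$ depends on the data only through a bound on $|Y|$. Both convergence statements persist if bumps $0\le b_i(t)=O(1-t)$ are added to the exponents.*

*(b) Suppose $\Lambda_{\rm end}>1$, and let $\varepsilon>0$ and $e_*=\min_ie_i$. There are smooth compactly supported data, a cube $Q$ with $p_1^*(Q)\ge1-\varepsilon$, and $c>0$ with the following property. For every exponent schedule with $\gamma(t)\to\gamma$, and all $t$ sufficiently near 1, either $Z_t=\infty$ or*

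$$p_t^*(Q)\le\exp\big(-c(1-t)^{-e_*}\big).$$

The proof is in Appendix C. Part (b) applies to every ACE bump, however large.

### 2.4 Correction by Denominator Matching

Theorem 2.4(b) rules out a repair through the exponents, so we change schedules. A pretrained expert can be evaluated on another schedule by choosing the time with the same signal-to-noise ratio and rescaling its input (Kingma et al., 2021).

Take an optimal plan $T$ for $\Lambda_{\rm eq}$. Replace each denominator $j$ by copies with exponents $-T_{ij}$, one for each $T_{ij}>0$. Run the copy $(i,j)$ on the schedule of numerator $i$. The numerators and $h_1$ are unchanged.

**Theorem 2.5 (Denominator matching).** *Let $\gamma$ be admissible. The matched composition has $Z_t\le1$ for all data and all $t\in(0,1)$. If $\Lambda_{\rm eq}<1$ and $Y$ has a density, then*

$$\|h_t-h_1\|_1\le2\sum_i\max(1,|\gamma_i|)\,\|q_t^{(i)}-q_1^{(i)}\|_1^{\delta}\longrightarrow0 .$$

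*The sum is over numerators and copies, and $\delta=\min\{1,(1-\Lambda_{\rm eq})\min_{i\in\mathcal P}\gamma_i\}$. Neither compact support nor (4) is needed.*

The proof is in Appendix C.1.

### 2.5 Application: Fragment Linking

Let $G_1,\dots,G_\kappa$ be disjoint proper subsets of the coordinates, one for each molecular fragment. At guidance scale $\omega\ge1$, the compositions of Lee et al. have the form

$$h=\frac{q(x\mid\text{pocket})^{\omega+b}}{q(x)^{\omega-1}}\prod_{l=1}^{\kappa}\left(\frac{q(x_{G_l}\mid\text{topology}_l)}{q(x_{G_l})}\right)^{\omega},$$

where $b\ge0$ is the bump. Scaffold decoration is $\kappa=1$ and fragment linking is $\kappa=2$. For $b=0$ the composition is balanced and (E) is an identity.

Suppose the signal scales agree. Suppose also that the topology experts have $\rho\le1$ times the common precision $\alpha^{-2}$ of the other experts.

The denominators have total weight $(\kappa+1)\omega-1$. By (1), the pocket expert can take $\Lambda(\omega+b)$ of it, and each topology expert can take $\Lambda\omega\rho$. Hence

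$$\Lambda=\frac{(\kappa+1)\omega-1}{\omega+b+\kappa\omega\rho}.$$

This value is attained because it satisfies $\Lambda\rho\le1$, so each topology expert can be filled from its own fragment's denominator. The two tests are therefore

$$\text{PEC:}\quad\omega(1-\rho)<1+b,\qquad\qquad\text{load:}\quad\kappa\,\omega(1-\rho)<1+b .$$

They agree for one fragment and differ by the number of fragments in general.

At $\omega=1$ and $b=0$, the PEC holds for all schedules. Yet with two fragments, Terminal Collapse occurs for some data as soon as the limiting $\rho$ is below $1/2$. Example (2) has limiting $\rho=1/4$.

The load is unchanged if all conditions are dropped. The counterexample can thus have vacuous conditions, so it satisfies the conditional independences used to derive the formula.

Finally, $\Lambda_{\rm eq}=1-1/((\kappa+1)\omega)$. Denominator matching therefore converges at every guidance scale, with $\delta=1/(\kappa+1)$.

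## 3 Discussion

**Gaussian tests miss the threshold.** In (2), take all signal scales equal to 1, with noise variance 1 for the unprimed experts and $A>1$ for the primed ones. For Gaussian data with covariance $\Sigma$ and variances $v_k$, the precision of $h$ is

$$(\Sigma+I)^{-1}-\operatorname{diag}\frac{A-1}{(v_k+1)(v_k+A)} .$$

The matrix $2\operatorname{diag}(v_k)-\Sigma$ is positive semidefinite. So the precision is positive definite whenever $v_k^2+(3-A)v_k+1>0$ for both $k$, which always holds if $A<5$. Sub-Gaussian data already collapse for $A>2$.

**The entropy condition cannot be simplified.** Take one unconditional expert for each nonempty $I\subseteq[d]$, all on one schedule. Given coefficients $v_I$, set $\gamma_I=\mathbf 1\{I=[d]\}+\varepsilon v_I$ with $0<\varepsilon\|v\|_1<1/2$, omitting zero exponents. Assigning all denominators to the full expert gives load below 1.

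By Theorem 2.1, the path then exists for all data exactly when $\sum_Iv_IH(W_I)\ge0$ is a valid information inequality. For $d\ge4$ the valid inequalities form a non-polyhedral cone (Matúš, 2007). Hence no finite list of linear inequalities in the exponents decides existence for all data.

**The critical value.** At $\Lambda(t)=1$ both outcomes occur. With a shared schedule, $q_1q_2q_{123}/q_{12}$ always integrates to 1. In contrast, let $q'$ be $q$ with twice the noise variance. Then $(q')^2/q$ is constant for a point mass. Both compositions have load 1.

**Limitations.** We do not classify load exactly 1. The experts are exact marginals and conditionals of one law, and the endpoint results require a density. The counterexamples are worst-case constructions, and we make no empirical claim about trained models.

## 4 Related Work

**Existence and endpoints.** The closest work is Lee et al. (2026), which supplies the heterogeneous model, the PEC, and separate necessary and sufficient conditions for Gaussian mixtures. They also test moving all experts to one schedule, whereas our correction moves only denominators. Soiffer et al. (2026) state the integrability criterion for Gaussian experts. Kim et al. (2026) study Feynman–Kac weights assuming that the path exists. Liu and Zuazua (2026) use posterior relative entropy to analyze terminal behavior for two experts with a common noise level. They study trajectories of the unweighted mixed-score dynamics, rather than $p_t^*$.

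**Functional and information inequalities.** Without denominators, (3) follows from the inequality of Finner (1992). Our upper bounds use the duality between integral and entropy inequalities of Carlen and Cordero-Erausquin (2009), and the sufficiency in Proposition 2.2 is a direct application of that method. Barthe and Wolff (2022) treat negative exponents in lower bounds for unrelated functions. Bennett and Tao (2023) compare norms of the marginals of one function.

The type classes in Appendix B follow Chan and Yeung (2002), and the passage to differential entropy follows Chan (2003). Ibinson et al. (2007) showed that relative entropies of marginals obey no linear inequalities beyond nonnegativity and monotonicity. The load plays the corresponding role when the marginals carry different amounts of noise.

## 5 Conclusion

A steering path can exist at every time and still miss its target. The load gives the threshold for this failure, and for path existence beyond compact support. Above the threshold, continuous exponent schedules cannot guarantee arrival. For admissible compositions with $\Lambda_{\rm eq}<1$, matching the denominators to their numerators does.

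# Appendix

When $t$ is fixed we write $q_i,\alpha_i,\beta_i,h$. Positive constants $K$ and $c$ may change from line to line.

## A Upper Bounds

### A.1 Mathematical Preliminaries

A *test density* is a bounded probability density $\nu$ with bounded support, such that all $q_i$ lie between two positive constants on $\{\nu>0\}$. The last requirement is automatic for $t<1$. Write $\mathcal H$ for differential entropy, and put

$$D_i=\int\nu_{I_i}\log(\nu_{I_i}/q_i).$$

We use three facts.

**Fact 1.** *Suppose (E) holds, and either $\gamma$ is balanced or $\nu$ is constant on each unit lattice cube. Then*

$$\mathcal H(\nu)+\mathbb E_\nu\log h\le-\sum_i\gamma_iD_i.\tag{A.1}$$

The right side minus the left side is $\sum_i\gamma_i\mathcal H(\nu_{I_i})-\mathcal H(\nu)$. Let $X\sim\nu$. In the lattice case, $\mathcal H(\nu_I)=H(\lfloor X_I\rfloor)$, so (E) applies directly.

In the balanced case, apply (E) to $\lfloor2^NX\rfloor$. Bounded convergence of dyadic averages gives $H(\lfloor2^NX_I\rfloor)-N|I|\log2\to\mathcal H(\nu_I)$. The terms in $N$ cancel because $\sum_i\gamma_i|I_i|=d$.

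**Fact 2.** *We have $D_i\ge0$. If $j$ is nested in $i$ and has the same $(\alpha,\beta)$, then $D_j\le D_i$.*

The first claim holds because $\int q_i\le1$. The second is data processing, since the $I_j$-marginal of $q_i$ is at most $q_j$.

**Fact 3.** *For $f\ge0$, we have $\mathbb E_\nu\log f(X_{I_i})\le D_i+\log\int fq_i$.*

This is Jensen's inequality.

### A.2 The Relative Entropy Estimate

The following lemma replaces Fact 2 when noise levels differ.

**Lemma A.1.** *Fix $t\in(0,1)$. Let $T$ be a plan on nested pairs that satisfies (1) with $\rho_{ij}=\alpha_i^2/\alpha_j^2$ and $\Lambda<1$. Let $M\ge0$ and $B\ge1$. Suppose that whenever $T_{ij}>0$,*

$$|(\beta_i-\beta_j)Y|\le M\alpha_j\ \text{ a.s.},\qquad\alpha_j\le B\alpha_i .$$

*Then every test density satisfies*

$$\sum_i\gamma_iD_i\ge-K(1+M^2+\log B),$$

*where $K$ depends only on $d$, $\gamma$ and $\Lambda$.*

*Proof.* Put $\eta=(1-\Lambda)/2$ and fix a numerator $i$. Draw $X\sim\nu$. Given $X$, draw $U$ from the posterior

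$$\mathbf 1\{J_i\subseteq\mathcal L\}\,\phi_{\alpha_i}(X_{I_i}-\beta_iY_{I_i})\,P(dU)/q_i(X).$$

Let $\pi_I$ be the law of $(X_I,U)$. Let $\mu_I^{\alpha,\beta}$ be the probability measure $\phi_\alpha(x_I-\beta Y_I)\,dx_I\,P(dU)$. With $\sigma=\alpha_i/\sqrt\eta$, define the nonnegative numbers

$$c_i=D(\pi_{I_i}\|\mu_{I_i}^{\sigma,\beta_i}),\qquad r_{ik}=\frac{\mathbb E(X_k-\beta_iY_k)^2}{2\alpha_i^2},\qquad w_i=c_i+\sum_{k\in I_i}r_{ik}.$$

The $r_{ik}$ are finite because $q_i$ is bounded below on $\{\nu>0\}$.

**The numerator.** Since $U$ is drawn from the posterior, $D_i=D(\pi_{I_i}\|\mu_{I_i}^{\alpha_i,\beta_i})$. Changing the Gaussian reference gives

$$D_i=c_i+(1-\eta)\sum_{k\in I_i}r_{ik}+\tfrac{|I_i|}2\log\eta\ \ge\ (1-\eta)w_i+\tfrac d2\log\eta.\tag{A.2}$$

**Its denominators.** Let $T_{ij}>0$. The law $\pi_{I_j}$ is concentrated on $\{J_j\subseteq\mathcal L\}$. The restriction of $\mu_{I_j}^{\alpha_j,\beta_j}$ to that event has $x$-marginal $q_j$. Data processing therefore gives

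$$D_j\le D(\pi_{I_j}\|\mu_{I_j}^{\alpha_j,\beta_j})=D(\pi_{I_j}\|\mu_{I_j}^{\sigma,\beta_i})+\mathbb E\log\frac{\phi_\sigma(X_{I_j}-\beta_iY_{I_j})}{\phi_{\alpha_j}(X_{I_j}-\beta_jY_{I_j})}.$$

The first term on the right is at most $c_i$, again by data processing. The second is at most $d\log B+\mathbb E|X_{I_j}-\beta_jY_{I_j}|^2/(2\alpha_j^2)$. Using $|a+b|^2\le(1+\eta)|a|^2+2|b|^2/\eta$, we get

$$D_j\le(1+\eta)\Big(c_i+\rho_{ij}\sum_{k\in I_j}r_{ik}\Big)+\frac{M^2}{\eta}+d\log B .$$

Multiply by $T_{ij}$, sum over $j$, and apply (1):

$$\sum_jT_{ij}D_j\le(1+\eta)\Lambda\gamma_iw_i+\gamma_i\Big(\frac{M^2}\eta+d\log B\Big).$$

Since $(1+\eta)\Lambda\le1-\eta$, comparison with (A.2) gives

$$\gamma_iD_i-\sum_jT_{ij}D_j\ge\gamma_i\Big(\tfrac d2\log\eta-\frac{M^2}\eta-d\log B\Big).$$

Summing over the numerators proves the lemma. ∎

### A.3 Proof of Theorem 2.1(a) and (b)

**(a)** Fix $x$ and put $g_i=(2\pi\alpha_i^2)^{|I_i|/2}q_i(x)\le1$. For a numerator $i$, let $P_x$ be its posterior at $x$, and put $r_k=\mathbb E_{P_x}(x_k-\beta_iY_k)^2/(2\alpha_i^2)$. For $j\preceq i$, Jensen's inequality gives

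$$-\log g_j\le D(P_x\|P)+\rho_{ij}\sum_{k\in I_j}r_k,$$

with equality for $j=i$. For an optimal plan, (1) then yields $\prod_jg_j^{-T_{ij}}\le g_i^{-\Lambda\gamma_i}$. Thus

$$h(x)\le K\prod_{i\in\mathcal P}g_i^{(1-\Lambda)\gamma_i}.$$

Moreover,

$$g_i\le P(\beta_i|Y|\ge|x_{I_i}|/2)+e^{-|x_{I_i}|^2/(8\alpha_i^2)},$$

which decays faster than any power of $|x_{I_i}|$. The numerators cover all coordinates, so $h$ is integrable.

**(b)** Let $\tilde h$ be the composition in which the precisions $\alpha_i^{-2}$ of numerators are multiplied by $1-\eta$, and those of denominators by $1+\eta$. For small $\eta>0$ its load is still below 1.

If $x,x'$ lie in one unit lattice cube, then for every $I$ and $v$,

$$(1-\eta)|x_I'-v|^2-d/\eta\le|x_I-v|^2\le(1+\eta)|x_I'-v|^2+2d/\eta .$$

Hence $h\le Kg$, where $g$ is the infimum of $\tilde h$ on each cube and $K$ does not depend on the data.

Let $S$ be a finite union of cubes and put $\nu=g\mathbf 1_S/\int_Sg$. Apply (A.1) and Lemma A.1 to $\tilde h$, with $M=0$:

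$$\log\int_Sg=\mathcal H(\nu)+\mathbb E_\nu\log g\le\mathcal H(\nu)+\mathbb E_\nu\log\tilde h\le K .$$

Let $S$ increase to $\mathbb R^d$. ∎

### A.4 Sufficiency in Propositions 2.2 and 2.3

Assume balance and (E). Put $g=h\prod_if_i^{u_i}$, omitting factors with $u_i=0$. Let $S$ be a bounded set of positive measure on which all $q_i$ and the remaining $f_i$ lie between two positive constants. Apply Facts 1 and 3 to $\nu=g\mathbf 1_S/\int_Sg$:

$$\log\int_Sg\le-\sum_i(\gamma_i-u_i)D_i+\sum_iu_i\log\int f_iq_i.\tag{A.3}$$

Such sets exhaust $\{g>0\}$ up to a null set. Lemma A.1, applied to the exponents $\gamma-u$, now proves (3).

For Proposition 2.2, take $t=1$ and $u=0$. Fact 2 and an optimal plan for $\Lambda_{\rm eq}$ give

$$\sum_i\gamma_iD_i\ge(1-\Lambda_{\rm eq})\sum_{i\in\mathcal P}\gamma_iD_i\ge0.\tag{A.4}$$

Hence $Z_1\le1$. ∎

## B Data That Collapse the Path

A *clump* of radius $\ell$ at $y$ with label $J$ is the law of $(y+\ell\zeta,J)$, where $\zeta$ has a fixed $C^\infty$ density supported in the unit ball.

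### B.1 The Dual Program

**Lemma B.1.** *Suppose one of the three loads exceeds 1. For its relation and ratios, there are $c_a>0$ and $r_{ak}>0$ ($a\in[n]$, $k\in I_a$) such that*

$$F_j:=\min_{a:\,j\preceq a}\Big(c_a+\rho_{aj}\sum_{k\in I_j}r_{ak}\Big)\quad\text{satisfies}\quad\sum_{j=1}^n\gamma_jF_j<0 .$$

*Proof.* By continuity it suffices to find nonnegative numbers.

If there is no plan, some denominator $j$ lies below no numerator. Take $r=0$, with $c=0$ on numerators and $c=1$ on denominators. Then $F$ vanishes on numerators and $F_j=1$.

Otherwise, (1) says that

$$\Lambda=\min_T\max_{c,r}\sum_{i,j}T_{ij}\Big(c_i+\rho_{ij}\sum_{k\in I_j}r_{ik}\Big),$$

where the maximum is over $c,r\ge0$ with $\sum_{i\in\mathcal P}\gamma_i(c_i+\sum_kr_{ik})=1$. Exchange the minimum and maximum by the minimax theorem, and take a maximizer.

For denominators $a$, set $r_{ak}=0$ and take $c_a$ so large that $a$ attains no minimum in the definition of $F$. Then $\sum_{j\notin\mathcal P}|\gamma_j|F_j=\Lambda$. Choosing $a=i$ in the minimum shows that $\sum_{i\in\mathcal P}\gamma_iF_i\le1<\Lambda$. ∎

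### B.2 Proof of Theorem 2.1(c) and Sharpness of (3)

Take $c_a,r_{ak},F_j$ from Lemma B.1 for $\Lambda(t)$. Put $R_N=N!$ and let $L$ be a large constant. For each $N\ge1$ and $a\in[n]$, place a unit clump with label $J_a$ and weight $e^{-c_aR_N^2}$ at the point $y$ given by

$$\beta_ay_k=LR_N+R_N\alpha_a\sqrt{2r_{ak}}\quad(k\in I_a),\qquad y_k=0\quad(k\notin I_a).$$

Add a unit clump of weight 1 at the origin with label $[m]$, and normalize. The data are smooth. They are sub-Gaussian because $|y|\le KR_N$ and $c_a>0$.

Evaluate $q_j$ on the cube $Q_N=[LR_N,LR_N+1]^d$. A clump $(N,a)$ with $j\preceq a$ contributes

$$\exp\Big(-R_N^2\big(c_a+\rho_{aj}\textstyle\sum_{k\in I_j}r_{ak}\big)+O(R_N)\Big).$$

Clumps whose label does not contain $J_j$ contribute nothing. Every other clump has at least one of these properties:

- it has $y_k=0$ for some $k\in I_j$;
- it has level $N$ and $\beta_a\ne\beta_j$;
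- it has another level $N'$, so that $R_{N'}/R_N\le1/N$ or $R_{N'}/R_N\ge N+1$.

In each case, for $L$ large and then $N$ large, some $k\in I_j$ has $|x_k-\beta_jY_k|\ge\varepsilon LR_N$ throughout the clump. Here $\varepsilon>0$ depends only on the signal scales. These clumps together contribute at most $K\exp(-\varepsilon^2L^2R_N^2/(2\alpha_j^2))$.

Fix $L$ so large that $\varepsilon^2L^2/(2\alpha_j^2)>F_j$ for all $j$. Then, uniformly on $Q_N$,

$$q_j=\exp\big(-R_N^2F_j+O(R_N)\big).$$

Since $\sum_j\gamma_jF_j<0$, we get $\int_{Q_N}h\to\infty$. This proves (c).

For the sharpness of (3), use Lemma B.1 for $\gamma-u$, and let $f_i$ be the indicator of the projection of $Q_N$. The left side of (3), divided by the product on the right, is

$$\exp\Big(-R_N^2\sum_j(\gamma_j-u_j)F_j+O(R_N)\Big)\to\infty .\qquad∎$$

### B.3 Proof of Theorem 2.1(d)

Choose $W$ with $\Delta:=H(W)-\sum_i\gamma_iH(W_{I_i})>0$. By continuity, its probabilities may be taken rational. Let $N$ range over the multiples of their common denominator.

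Let $S_N$ be the set of length-$N$ sequences whose empirical law is the law of $W$. View each sequence as a $d$-tuple of words. By permutation symmetry, the projection of $S_N$ onto the coordinates $I$ has fibers of equal size. By Stirling's formula its image $S_{N,I}$ satisfies

$$\log|S_{N,I}|=NH(W_I)+O(\log N).$$

Encode the words by distinct factorials $l!$ with $l\ge N$, using disjoint sets of factorials for different $N$. Then $S_N\subset\mathbb R^d$. For every $z\in S_N$ and $a\in[n]$, place a unit clump at $z/\beta_a$ with label $[m]$ and weight $N^{-2}/|S_N|$. Normalize.

Let $b$ range over the finitely many ratios $\beta_j/\beta_a$. There is $\varepsilon>0$ such that, for large $l$ and all $l'$, we have $|b\,l'!-l!|\ge\varepsilon\,l!$ unless $b=1$ and $l'=l$.

Now evaluate $q_j$ on $z+[0,1]^d$, where $z\in S_N$ and $N$ is large. For clumps at $z'/\beta_a$ with $\beta_a=\beta_j$ and $z'_{I_j}=z_{I_j}$, the Gaussian kernel lies between two positive constants. All other clumps together contribute at most $K\exp(-c(N!)^2)$. Hence $q_j\asymp N^{-2}/|S_{N,I_j}|$ on this cube, and

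$$Z_t\ge c\,|S_N|\prod_j\big(N^{-2}/|S_{N,I_j}|\big)^{\gamma_j}=e^{N\Delta+O(\log N)}\to\infty .\qquad∎$$

### B.4 Necessity in Proposition 2.2

If all $\alpha_i=\beta_i=1$, the experts are the noiseless marginals of $(Y+\xi,\mathcal L)$, with $\xi$ an independent standard Gaussian. The constructions in B.2 and B.3 therefore force $\Lambda_{\rm eq}\le1$ and (E).

Apply (E) with only $W_k$ nonconstant. This gives $\Gamma_k:=\sum_{i:k\in I_i}\gamma_i\ge1$. Suppose $\Gamma_k>1$. Take $\mathcal L=[m]$ and independent coordinates, with the $k$-th density outside $L^{\Gamma_k}$ and the others uniform on $[0,1]$. Then $Z_1=\infty$. So the composition must be balanced. ∎

## C Arrival at the Endpoint

### C.1 Stability and the Proof of Theorem 2.5

**Lemma C.1.** *Let $Y$ have a density and let $0<\delta\le1$. Suppose that for all $t<1$ near 1, all $i$, and all measurable $f$ with values in $[0,1]$,*

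$$\int h_t(x)f(x_{I_i})^\delta dx\le K\Big(\int fq_t^{(i)}\Big)^\delta.\tag{C.1}$$

*Then, for these $t$,*

$$\|h_t-h_1\|_1\le2K\sum_i\max(1,|\gamma_i|)\,\|q_t^{(i)}-q_1^{(i)}\|_1^\delta .$$

*Proof.* Along some sequence $t\to1$, all experts converge almost everywhere. Fatou's lemma then gives (C.1) at $t=1$.

Put $f_i=|q_t^{(i)}-q_1^{(i)}|/\max(q_t^{(i)},q_1^{(i)})$. Then

$$\frac{\min(h_t,h_1)}{\max(h_t,h_1)}\ge\prod_i(1-f_i)^{|\gamma_i|}\ge1-\sum_i\max(1,|\gamma_i|)f_i .$$

This also holds where $h_1=0$, since some $f_i$ equals 1 there. Because $f_i\le f_i^\delta$,

$$|h_t-h_1|\le(h_t+h_1)\sum_i\max(1,|\gamma_i|)f_i^\delta .$$

Integrate and apply (C.1) at times $t$ and 1. Both $\int f_iq_t^{(i)}$ and $\int f_iq_1^{(i)}$ are at most $\|q_t^{(i)}-q_1^{(i)}\|_1$. ∎

**Proof of Theorem 2.5.** Splitting denominators preserves balance and (E). After matching, Fact 2 applies to each copy and its numerator, so (A.4) holds at every time. With (A.3), this gives $Z_t\le1$.

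If $\Lambda_{\rm eq}<1$, the middle expression in (A.4) is at least $\delta D_i$ for every numerator or copy $i$. Thus (A.3), with $u_i=\delta$ and the other entries zero, gives (C.1) with $K=1$. Lemma C.1 completes the proof. ∎

### C.2 Proof of Theorem 2.4(a)

Write $s=1-t$. Fix an optimal plan $T$ for $\Lambda_{\rm end}$, and fix $\delta$ in the range stated in the theorem.

**Step 1: a bound at all small noise levels.** Subtract $\delta$ from one exponent $\gamma_i$.

- If $i$ is a numerator, $T$ now has load at most $\Lambda_{\rm end}/(1-\delta/\gamma_i)<1$.
- If $i$ is a denominator, rescaling its column of $T$ gives load at most $\Lambda_{\rm end}(1+\delta/|\gamma_i|)<1$.

These loads remain bounded away from 1 when the limiting ratios are replaced by those at times $t$ near 1.

By (4) and compact support, Lemma A.1 applies with a fixed $M$ and with $B\le K/s$. So (A.3) gives (C.1) with constant $Ks^{-K}$.

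If $e_i=e_j$ whenever $T_{ij}>0$, then $B$ is bounded and the constant is uniform in $t$. In that case Lemma C.1 gives convergence and the stated rate, for all compactly supported data with a density.

**Step 2: comparing two noise levels.** Let $\psi\ge0$ have bounded derivatives of order $l$, and let $\sigma\le\sigma'$. We claim that

$$\psi*\phi_\sigma\le K\big(\psi*\phi_{\sigma'}+(\sigma')^l\big),\tag{C.2}$$

where $K$ depends only on $l$, the dimension and the derivative bound.

Let $\Pi$ be the Taylor polynomial of degree $l-1$ of $\xi\mapsto\psi(x+\sigma'\xi)$. Its error is at most $K(\sigma')^l|\xi|^l$. Norms on a finite-dimensional space of polynomials are equivalent. So, for standard Gaussian $\xi$,

$$\sup_{0\le\theta\le1}\mathbb E|\Pi(\theta\xi)|\le K\,\mathbb E|\Pi(\xi)|\le K\big(\psi*\phi_{\sigma'}(x)+(\sigma')^l\big).$$

The last step uses $\psi\ge0$. Taking $\theta=\sigma/\sigma'$ proves (C.2).

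**Step 3: unequal orders.** Let the data be smooth and compactly supported. Split each denominator $j$ into copies with exponents $-T_{ij}$, one for each $T_{ij}>0$. When $\rho_{ij}=0$, change the noise of that copy to $\alpha_t^{(i)}/\sqrt\eta$ and keep its signal scale. Near $t=1$ this lowers its noise.

The new composition $\tilde h_t$ has the same endpoint. It has a plan of terminal load at most $(1+\eta)\Lambda_{\rm end}$ that uses only pairs of equal order. Fix $\eta>0$ so that this load is below 1. Step 1, with a suitable $\delta$, gives $\tilde h_t\to h_1$ in $L^1$.

Let $G_t=\{x:q_t^{(j)}(x)\ge s^L\text{ for all }j\}$. Compact support makes $\int(q_t^{(j)})^{1/2}$ bounded near $t=1$. Hence

$$\int q_t^{(j)}\mathbf 1\{q_t^{(j)}<s^L\}\le Ks^{L/2}.$$

For $L$ large, the polynomial bound of Step 1 then gives $\int_{G_t^c}h_t\to0$.

Apply (C.2), with $l\ge L/\min_je_j$, to $q_1^{(j)}$ rescaled by $\beta_t^{(j)}$. On $G_t$, each modified copy is at most a constant times the original denominator. Therefore $h_t\mathbf 1_{G_t}\le K\tilde h_t$ for some $K\ge1$.

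The experts converge pointwise, so $\min(h_t\mathbf 1_{G_t},Kh_1)\to h_1$ pointwise and, by domination, in $L^1$. This minimum differs from $h_t\mathbf 1_{G_t}$ by at most $K|\tilde h_t-h_1|$. Hence $h_t\to h_1$ in $L^1$.

**Step 4: bumps.** Bumps multiply $h_t$ by $\prod_i(q_t^{(i)})^{b_i(t)}$. This factor is bounded, since $q_t^{(i)}\le Ks^{-d}$ and $0\le b_i=O(s)$. It tends to 1 in measure with respect to $h_1\,dx$. So $L^1$ convergence persists. ∎

### C.3 Proof of Theorem 2.4(b)

**Step 1: the data.** Take $c_a,r_{ak},F_j$ from Lemma B.1 for $\Lambda_{\rm end}$. Choose $\theta\in(0,1)$ so close to 1 that

$$\Delta:=\sum_{j\notin\mathcal P}|\gamma_j|F_j-\theta^{-2}\sum_{i\in\mathcal P}\gamma_iF_i>0 .$$

Put $s_N=\theta^N$ and $R_N=s_N^{-e_*/2}$. For $N\ge N_0$ and $a\in[n]$, place a clump of radius $s_N$, label $J_a$ and mass $\exp(-c_aR_N^2)$ at

$$y_k=\frac1N+R_N\,\alpha^{(a)}_{1-s_N}\sqrt{2r_{ak}}\quad(k\in I_a),\qquad y_k=-1\quad(k\notin I_a).$$

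The offsets from $1/N$ decay exponentially in $N$. For large $N_0$, every coordinate of every level-$N$ clump is therefore within $N^{-2}/10$ of $1/N$ or of $-1$.

Give the remaining mass $w$ the label $[m]$ and the density $\prod_k\psi(y_k)$. Here $\psi$ is a smooth probability density that is positive exactly on $(2,3)$.

The derivatives of order $l$ of the weighted clump $(N,a)$ are at most $K_l\,s_N^{-d-l}\exp(-c_aR_N^2)$. This is summable in $N$ for each $l$, so the data are smooth and compactly supported.

**Step 2: the target.** On $(2,3)^d$, balance gives $h_1(x)=w^{\sum_i\gamma_i}\prod_k\psi(x_k)$. Also $Z_1\le1$, and $w\to1$ as $N_0\to\infty$. We can therefore fix $N_0$ and a closed cube $Q\subset(2,3)^d$ with $p_1^*(Q)\ge1-\varepsilon$.

On $Q$ the experts converge uniformly to positive limits. So $h_t$ stays bounded on $Q$ for any schedule $\gamma(t)\to\gamma$.

**Step 3: the normalizer.** Let $s_{N+1}<1-t\le s_N$, with $N$ large. Evaluate $q_t^{(j)}$ at $x\in Q_N=[1/N,\,1/N+s_N]^d$.

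Consider the mass on $(2,3)^d$, the clumps of other levels, and the clumps $(N,a)$ with $I_j\not\subseteq I_a$. After scaling by $\beta_t^{(j)}$, each is at distance at least $N^{-2}/4$ from $x$ in some coordinate of $I_j$. Their total contribution is at most

$$Ks_N^{-d}\exp(-cN^{-4}s_N^{-2e_*}),$$

which is $o(\exp(-LR_N^2))$ for every $L$.

The only other clumps that contribute are the $(N,a)$ with $j$ nested in $a$. On such a clump, (4) gives, for $k\in I_j$,

$$\frac{\beta_t^{(j)}Y_k-x_k}{\alpha_t^{(j)}}=R_N\sqrt{2r_{ak}}\cdot\frac{\alpha^{(a)}_{1-s_N}}{\alpha^{(j)}_{1-s_N}}\cdot\frac{\alpha^{(j)}_{1-s_N}}{\alpha_t^{(j)}}+O(1).$$

The square of the first ratio tends to $\rho_{aj}$. The square of the second lies between $1-o(1)$ and $\theta^{-2}+o(1)$. Since $r_{ak}>0$, clumps with $\rho_{aj}=\infty$ are negligible. The Gaussian normalizing constants are $\exp(o(R_N^2))$. Hence, uniformly in $x$ and $t$,

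$$F_j-o(1)\le-R_N^{-2}\log q_t^{(j)}(x)\le\theta^{-2}F_j+o(1).$$

Because $\gamma(t)\to\gamma$ and $|Q_N|=\exp(-o(R_N^2))$, it follows that

$$Z_t\ge\exp\big((\Delta-o(1))R_N^2\big).$$

Finally, $R_N^2\ge\theta(1-t)^{-e_*}$. Whenever $Z_t$ is finite, dividing the bounded integral $\int_Qh_t$ by $Z_t$ gives the claim with $c=\theta\Delta/2$. ∎
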